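\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist{itemsep=0pt}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BL}{\mathcal{B}}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
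\newcommand{\moyo}[2]{{}^{#2}\!{#1}}
\newcommand{\proxc}[1]{\mathbin{\overset{#1}{\diamond}}}
\newcommand{\proxcc}[1]{\mathbin{\overset{#1}{\scriptstyle\blacklozenge}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\haus}{haus}

\title{A Short Proof of the Convergence of Resolvent Cocompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cornejo proved that, as its parameter vanishes, the resolvent
cocomposition of a maximally monotone operator $B$ and a linear
operator $L$ with $\|L\|\leq1$ graph-converges to $L^*\circ B\circ L$,
provided that the latter is maximally monotone. He also gave two
conditions for convergence in the $\rho$-Hausdorff distance. We derive
all of these assertions from Minty's theorem and the completion of a
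square, by comparing the two graphs directly. The argument needs no
restriction on $\|L\|$, and it yields a rate of optimal order.
\end{abstract}

\noindent\textbf{Keywords.}
Graph-convergence, Minty's theorem, monotone operator, resolvent
cocomposition, $\rho$-Hausdorff distance, Yosida approximation.

\smallskip
\noindent\textbf{MSC classification.} 47H04, 47H05, 49J53

\section{Introduction}
\label{sec:1}

In this note, $\HH$ and $\GG$ are real Hilbert spaces, with identity
operators $\Id_\HH$ and $\Id_\GG$. In both spaces we write
$\scal{\cdot}{\cdot}$ for the scalar product and $\|\cdot\|$ for the
norm. The bounded linear operators from $\HH$ to $\GG$ form the space
$\BL(\HH,\GG)$, and $L^*$ stands for the adjoint of
$L\in\BL(\HH,\GG)$. The following operations are due to Combettes
\cite{Comb23}, and their dependence on the parameter was studied by
Cornejo \cite{Corn24}.

\begin{definition}
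\label{d:1}
Given $L\in\BL(\HH,\GG)$, $B\colon\GG\to2^\GG$, and $\gamma\in\RPP$,
the operators
\begin{equation}
L\proxc{\gamma}B
=\bigl(L^*\circ(B+\gamma^{-1}\Id_\GG)^{-1}\circ L\bigr)^{-1}
-\gamma^{-1}\Id_\HH
\quad\text{and}\quad
L\proxcc{\gamma}B=\bigl(L\proxc{1/\gamma}B^{-1}\bigr)^{-1}
\end{equation}
are called, respectively, the \emph{resolvent composition} and the
\emph{resolvent cocomposition} of $B$ and $L$ with parameter $\gamma$.
\end{definition}

These operations include the resolvent average \cite{Bart16} and the
resolvent mixtures and comixtures \cite{Bui24,Comb23}. The central
asymptotic result of \cite{Corn24} is its Proposition~5.12. It states
that $L\proxcc{\gamma}B$ graph-converges to $L^*\circ B\circ L$ as
$\gamma\downarrow0$ when $\|L\|\leq1$ and both $B$ and
$L^*\circ B\circ L$ are maximally monotone, and it gives two sufficient
conditions for convergence in the $\rho$-Hausdorff distance.
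Convergence in operator norm was later obtained in
\cite[Theorem~3.6]{Corn25} for $B$ bounded, linear, self-adjoint, and
strongly monotone.

The proof in \cite{Corn24} goes through resolvents. It relies on a
representation of $L\proxcc{\gamma}B$ in terms of a perturbation of
$B^{-1}$ and on the maximal monotonicity of $L\proxcc{\gamma}B$
\cite[Proposition~3.3 and Corollary~4.5]{Corn24}. A quadratic
inequality for the distance between two resolvents is then derived and
solved. The resulting bound is carried back to the graphs by means of
theorems of Attouch \cite{Atto84} and of Attouch, Moudafi, and Riahi
\cite{Atto93}.

Our aim is to prove the same result without these tools. By
definition, the graph of $L\proxcc{\gamma}B$ is a shear of the graph of
a continuous monotone map $T_\gamma$. Minty's theorem pairs the points
of the graph of $T_\gamma$ with those of the graph of
$L^*\circ B\circ L$, and one inequality shows that paired points are
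close. The monotonicity of $L\proxcc{\gamma}B$ is never used, so the
hypothesis $\|L\|\leq1$ can be dropped. No result of \cite{Corn24} is
assumed. The origins of the ideas involved are given in
Remark~\ref{r:1}.

Section~\ref{sec:2} fixes the notation and states the three textbook
facts that we need. Section~\ref{sec:3} contains the proof, followed by
two examples.

\section{Notation and background}
\label{sec:2}

Our terminology is that of \cite{Livre1}. The graph, the range, and the
inverse of $A\colon\HH\to2^\HH$ are written $\gra A$, $\ran A$, and
$A^{-1}$. We call $A$ monotone if every $(u,u^*)\in\gra A$ satisfies
\begin{equation}
\label{e:mon}
\bigl(\forall(x,x^*)\in\gra A\bigr)\quad\scal{u-x}{u^*-x^*}\geq0,
\end{equation}
and maximally monotone if $\gra A$ is exactly the set of points
$(u,u^*)\in\HH\times\HH$ which satisfy \eqref{e:mon}. For
$\gamma\in\RPP$, the Yosida approximation of $A$ is
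$\moyo{A}{\gamma}=(A^{-1}+\gamma\Id_\HH)^{-1}$. In other words,
\begin{equation}
\label{e:yos}
v\in(\moyo{A}{\gamma})z\quad\Leftrightarrow\quad v\in A(z-\gamma v).
\end{equation}

As is customary, $\HH\times\HH$ carries the box norm
$\|(x,x^*)\|=\max\{\|x\|,\|x^*\|\}$. Any equivalent norm leads to the
same two notions of convergence below.

A sequence $(A_n)_{n\in\NN}$ of operators from $\HH$ to $2^\HH$
\emph{graph-converges} to $A$ if the graphs converge in the
Painlev\'e--Kuratowski sense. This means that every point of $\gra A$
is the limit of a sequence $(a_n)_{n\in\NN}$ with $a_n\in\gra A_n$, and
that every strong cluster point of any sequence $(a_n)_{n\in\NN}$ with
$a_n\in\gra A_n$ lies in $\gra A$. We write $A_\gamma\xrightarrow{g}A$
as $\gamma\downarrow0$ if this holds along every sequence
$(\gamma_n)_{n\in\NN}$ in $\left]0,1\right]$ which tends to $0$.

For $\rho\in\RPP$, the \emph{$\rho$-Hausdorff distance}
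$\haus_\rho(A_1,A_2)$ \cite{Atto91} is the smallest
$\varepsilon\in[0,+\infty]$ such that every point of norm at most
$\rho$ in one of the sets $\gra A_1$ and $\gra A_2$ is at distance at
most $\varepsilon$ from the other set. Convergence in this sense means
that $\haus_\rho(A_\gamma,A)\to0$ for every $\rho\in\RPP$.

\begin{lemma}
\label{l:1}
A monotone operator $A\colon\HH\to2^\HH$ has the following properties:
\begin{enumerate}
\item
\label{l:1i}
\textup{(Minty)} $A$ is maximally monotone if and only if
$\ran(\Id_\HH+A)=\HH$.
\item
\label{l:1ii}
If $A$ is a continuous map from $\HH$ to $\HH$, then it is maximally
monotone.
\item
\label{l:1iii}
If $A$ is maximally monotone and $\gamma\in\RPP$, then
$\moyo{A}{\gamma}$ is a continuous monotone map from $\HH$ to $\HH$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cite[Theorem~21.1, Corollary~20.28, and Corollary~23.11]{Livre1}.
\end{proof}

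\section{Asymptotic behavior of resolvent cocompositions}
\label{sec:3}

\subsection{Comparison of the graphs}

The graph of $L^*\circ B\circ L$ consists of the points $(x,L^*y)$ with
$y\in B(Lx)$. We parametrize the graph of $L\proxcc{\gamma}B$ and
compare it with these points.

\begin{proposition}
\label{p:1}
Let $L\in\BL(\HH,\GG)$, let $B\colon\GG\to2^\GG$ be maximally monotone,
let $\gamma\in\left]0,1\right]$, and define
\begin{equation}
\label{e:TP}
T_\gamma=L^*\circ(\moyo{B}{\gamma})\circ L
\quad\text{and}\quad
P_\gamma\colon\HH\to\HH\times\HH\colon
z\mapsto(z-\gamma T_\gamma z,T_\gamma z).
\end{equation}
Then we have the following:
\begin{enumerate}
\item
\label{p:1i}
$\ran(\Id_\HH+T_\gamma)=\HH$.
\item
\label{p:1ii}
$\gra(L\proxcc{\gamma}B)=\ran P_\gamma$.
\item
\label{p:1iii}
Let $x\in\HH$, $y\in B(Lx)$, and $z\in\HH$. Then
$\scal{z-x}{T_\gamma z-L^*y}\geq-\gamma\|y\|^2/4$.
\item
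\label{p:1iv}
In \ref{p:1iii}, suppose that
\begin{equation}
\label{e:pair}
z+T_\gamma z=x+L^*y.
\end{equation}
Then $\|P_\gamma z-(x,L^*y)\|\leq(1+\|L\|)\sqrt{\gamma}\,\|y\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: By Lemma~\ref{l:1}\ref{l:1iii}, $T_\gamma$ is a continuous
monotone map from $\HH$ to $\HH$. Now apply Lemma~\ref{l:1}\ref{l:1ii}
and Lemma~\ref{l:1}\ref{l:1i}.

\ref{p:1ii}: Definition~\ref{d:1} reads
$L\proxcc{\gamma}B=(T_\gamma^{-1}-\gamma\Id_\HH)^{-1}$. Hence
$(u,u^*)\in\gra(L\proxcc{\gamma}B)$ if and only if $u^*=T_\gamma z$,
where $z=u+\gamma u^*$.

\ref{p:1iii}: Set $v=(\moyo{B}{\gamma})(Lz)$. Then $T_\gamma z=L^*v$
and, by \eqref{e:yos}, $v\in B(Lz-\gamma v)$. Since $B$ is monotone,
$\scal{Lz-\gamma v-Lx}{v-y}\geq0$, and therefore
\begin{equation}
\scal{z-x}{T_\gamma z-L^*y}
\geq\gamma\scal{v}{v-y}
=\gamma\Bigl\|v-\frac{y}{2}\Bigr\|^2-\frac{\gamma}{4}\|y\|^2
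\geq-\frac{\gamma}{4}\|y\|^2.
\end{equation}

\ref{p:1iv}: Set $e=x-z=T_\gamma z-L^*y$. Then \ref{p:1iii} gives
$2\|e\|\leq\sqrt{\gamma}\,\|y\|$. Since $\gamma\leq1$, the norm of
\begin{equation}
P_\gamma z-(x,L^*y)=\bigl(-(1+\gamma)e-\gamma L^*y,\,e\bigr)
\end{equation}
is at most
$2\|e\|+\gamma\|L\|\,\|y\|\leq(1+\|L\|)\sqrt{\gamma}\,\|y\|$.
\end{proof}

\subsection{Convergence of resolvent cocompositions}

The case $\|L\|\leq1$ of the next theorem gives
\cite[Proposition~5.12]{Corn24} in full.

\begin{theorem}
\label{t:1}
Let $L\in\BL(\HH,\GG)$ and $B\colon\GG\to2^\GG$ be such that $B$ and
$A=L^*\circ B\circ L$ are maximally monotone. Then we have the
following:
\begin{enumerate}
\item
\label{t:1i}
$L\proxcc{\gamma}B\xrightarrow{g}A$ as $\gamma\downarrow0$.
\item
\label{t:1ii}
Assume, in addition, either of the conditions below:
\begin{enumerate}
\item
\label{t:1a}
$\ran(B\circ L)$ is a bounded subset of $\GG$.
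\item
\label{t:1b}
$S\circ L^*$ is invertible for some $S\in\BL(\HH,\GG)$.
\end{enumerate}
Then there exists $\kappa\geq1$ such that
\begin{equation}
\label{e:rate}
(\forall\rho\in\RPP)
\bigl(\forall\gamma\in\left]0,(2\kappa)^{-2}\right]\bigr)\quad
\haus_\rho\bigl(L\proxcc{\gamma}B,A\bigr)
\leq2\kappa(1+\rho)\sqrt{\gamma}.
\end{equation}
In particular, $\haus_\rho(L\proxcc{\gamma}B,A)\to0$ as
$\gamma\downarrow0$, for every $\rho\in\RPP$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation \eqref{e:TP}. By
Proposition~\ref{p:1}\ref{p:1ii}, the points of
$\gra(L\proxcc{\gamma}B)$ are the points $P_\gamma z$ with $z\in\HH$.

\ref{t:1i}: Let $\gamma_n\to0$ in $\left]0,1\right]$. Given $x\in\HH$
and $y\in B(Lx)$, Proposition~\ref{p:1}\ref{p:1i} provides $z_n\in\HH$
such that $z_n+T_{\gamma_n}z_n=x+L^*y$, and
Proposition~\ref{p:1}\ref{p:1iv} shows that
$P_{\gamma_n}z_n\to(x,L^*y)$.

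Conversely, let $(z_n)_{n\in\NN}$ be any sequence in $\HH$ such that
$P_{\gamma_n}z_n\to(u,u^*)$ along a subsequence. Along it,
$T_{\gamma_n}z_n\to u^*$ and hence $z_n\to u$. Passing to the limit in
Proposition~\ref{p:1}\ref{p:1iii}, we obtain
$\scal{u-x}{u^*-L^*y}\geq0$ for all $x\in\HH$ and $y\in B(Lx)$. Since
$A$ is maximally monotone, $(u,u^*)\in\gra A$.

\ref{t:1ii}: There exists $\eta\geq1$ such that
\begin{equation}
\label{e:eta}
\bigl(\forall y\in\ran(B\circ L)\bigr)\quad
\|y\|\leq\eta\bigl(1+\|L^*y\|\bigr).
\end{equation}
This is clear under \ref{t:1a}, and under \ref{t:1b} it follows from
$y=(S\circ L^*)^{-1}(S(L^*y))$. Set $\kappa=(1+\|L\|)\eta$ and let
$\rho$ and $\gamma$ be as in \eqref{e:rate}.

Take a point of norm at most $\rho$ in either graph. Both
$\Id_\HH+T_\gamma$ and $\Id_\HH+A$ are surjective, by
Proposition~\ref{p:1}\ref{p:1i} and Lemma~\ref{l:1}\ref{l:1i}. The
chosen point is therefore one of two points $P_\gamma z$ and
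$(x,L^*y)$, with $y\in B(Lx)$, for which \eqref{e:pair} holds. Let $d$
be the distance between them. Then $\|L^*y\|\leq\rho+d$, so
Proposition~\ref{p:1}\ref{p:1iv} and \eqref{e:eta} yield
\begin{equation}
d\leq\kappa\sqrt{\gamma}\,(1+\rho+d)
\leq\kappa\sqrt{\gamma}\,(1+\rho)+\frac{d}{2}.
\end{equation}
Thus $d\leq2\kappa(1+\rho)\sqrt{\gamma}$, which proves \eqref{e:rate}.
\end{proof}

\begin{remark}
\label{r:1}
The ingredients of the proof have the following antecedents.
\begin{enumerate}
\item
Proposition~\ref{p:1}\ref{p:1ii} is the graph form of the identity in
\cite[Proposition~3.1(xii)]{Corn24}. The proof of
\cite[Proposition~5.12]{Corn24} also applies the monotonicity of $B$ to
one point coming from each operator, and it also uses \ref{t:1a} and
\ref{t:1b} to bound $y$. The bound obtained there is of order
$\sqrt{\gamma}$ as well.
\item
The maps $T_\gamma$ are those which define the variational composition
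of Pennanen, Revalski, and Th\'era \cite{Penn03} (see also
\cite{Garc12}), a construction modeled on the variational sum of
\cite{Atto94}. Their graph-convergence to $L^*\circ B\circ L$, when
that operator is maximally monotone, belongs to that theory. In view of
Proposition~\ref{p:1}\ref{p:1ii}, Theorem~\ref{t:1}\ref{t:1i} is
equivalent to this fact, which we have proved rather than invoked.
\item
Completing the square is a classical way to estimate Yosida
approximations \cite{Brez73}. Using Minty's theorem to turn an
approximate monotonicity inequality into a distance bound is the idea
behind the Br{\o}ndsted--Rockafellar property of enlargements of
monotone operators \cite{Bura99}.
\end{enumerate}
\end{remark}

We close with two examples, which are not needed for the proof. The
first shows that Theorem~\ref{t:1} covers cocompositions which are not
monotone.

\begin{example}
Take $\HH=\GG=\RR$, $L=2\Id_\RR$, and $\gra B=\{0\}\times\RR$. Then
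$L^*\circ B\circ L=B$ is maximally monotone and condition~\ref{t:1b}
holds. Here $T_\gamma=(4/\gamma)\Id_\RR$, and therefore
$L\proxcc{\gamma}B=-(4/(3\gamma))\Id_\RR$.
\end{example}

The second shows that the order $\sqrt{\gamma}$ in \eqref{e:rate}
cannot be improved in general, even when $L$ is an isometry and $B$ is
a subdifferential.

\begin{example}
Take $\HH=\RR$, $\GG=\RR^2$, and $L\colon x\mapsto(x,0)$. Let
$h\colon\RR\to\RR$ be given by $h(0)=0$ and
$h'(s)=\max\{-1,\min\{s,1\}\}$, and let $B=\partial g$, where
$g(s,t)=\max\{0,h(s)-t\}$. Then $B$ and $L^*\circ B\circ L$ are
maximally monotone, condition~\ref{t:1a} holds, and
\begin{equation}
(\forall\gamma\in\left]0,1\right])\quad
\haus_1\bigl(L\proxcc{\gamma}B,L^*\circ B\circ L\bigr)
\geq\frac{\sqrt{\gamma}}{4}.
\end{equation}
\end{example}
\begin{proof}
Since $g$ is convex and Lipschitzian, $B$ is maximally monotone with
bounded range, and the chain rule gives
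$L^*\circ B\circ L=\partial(g\circ L)=h'$, which is maximally monotone
by Lemma~\ref{l:1}\ref{l:1ii}. Set $u=\sqrt{\gamma}$, $v=(u,-1)/2$, and
$z=u+\gamma u/2$. Both terms in the maximum defining $g$ vanish at
$Lz-\gamma v=(u,\gamma/2)$. Hence $B(Lz-\gamma v)$ is the segment from
$(0,0)$ to $(u,-1)$, which contains $v$. By \eqref{e:yos},
$T_\gamma z=L^*v=u/2$, so $P_\gamma z=(u,u/2)$ is a point of
$\gra(L\proxcc{\gamma}B)$ of norm at most $1$. Finally, $h'$ is
nonexpansive and $h'(u)=u$, so that, for every $x\in\RR$,
\begin{equation}
\frac{u}{2}=h'(u)-\frac{u}{2}
\leq|u-x|+\Bigl|h'(x)-\frac{u}{2}\Bigr|
\leq2\bigl\|P_\gamma z-\bigl(x,h'(x)\bigr)\bigr\|.
\end{equation}
The distance from $P_\gamma z$ to $\gra h'$ is thus at least
$\sqrt{\gamma}/4$.
\end{proof}

\end{document}
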